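# A Multiscale Extragradient Method for Strongly Monotone Games with One Ill-Conditioned Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in Hilbert spaces whose pseudogradient is $L$-Lipschitz and strongly monotone on the whole space, with modulus $\mu$ for one player and $\nu\ge\mu$ for the others. Put $\kappa=L(\mu\nu)^{-1/2}\ln(2\nu/\mu)$. We give a single-loop extragradient method that reaches relative accuracy $\varepsilon$ with $O(\kappa\ln(2L/(\mu\varepsilon)))$ evaluations of the pseudogradient. Up to one logarithm, the accelerated rate known for two-person zero-sum games therefore holds without any zero-sum or potential structure. This logarithm cannot be removed. If $L\ge160\nu$, every deterministic method needs $\Omega(\kappa\ln(1/\varepsilon))$ evaluations on some quadratic three-player game in infinite dimension, and two players suffice when $L/\nu$ is also bounded. The convergence proof rests on a sharpened Lipschitz-type inequality, applied to the iterates at all dyadic time scales.

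2020 Mathematics Subject Classification: 65K15, 90C33, 90C60, 91A10

Keywords and phrases: Equilibrium problems, monotone games, Lipschitz-type inequality, extragradient method, acceleration, oracle complexity.

## 1. Introduction

Given a closed convex set $C\neq\emptyset$ in a real Hilbert space $H$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem [2] reads:

$$\text{Find } z^*\in C\text{ such that } f(z^*,z)\ge0\ \ \forall z\in C.\qquad EP(f,C)$$

Its main model is the Nash problem. Suppose that player $i$ minimizes a convex cost $\varphi_i(z)+\psi_i(z_i)$ over $z_i\in C_i$, where $\varphi_i$ is smooth in $z_i$. Let $F=(\nabla_{z_i}\varphi_i)_i$ be the pseudogradient and let $\psi(z)=\sum_i\psi_i(z_i)$. The Nash equilibria are then the solutions of $EP(f,C)$ for $C=\prod_iC_i$ and

$$f(z,z')=\langle F(z),z'-z\rangle+\psi(z')-\psi(z).\tag{1.1}$$

For $\psi=0$, the classical method is that of Korpelevich [5]. Anh [1] used its bifunction form

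$$\begin{cases}y^n=\operatorname{argmin}\{\frac12\|y-x^n\|^2+\lambda_nf(x^n,y):\ y\in C\},\\ t^n=\operatorname{argmin}\{\frac12\|t-x^n\|^2+\lambda_nf(y^n,t):\ t\in C\},\end{cases}$$

followed by a hybrid projection, to treat pseudomonotone problems with a fixed point constraint. The point of that scheme is that convex programs replace auxiliary equilibrium problems. The price of the replacement is measured by Mastroeni's Lipschitz-type inequality [11]

$$f(a,b)+f(b,c)\ge f(a,c)-c_1\|a-b\|^2-c_2\|b-c\|^2.\tag{1.2}$$

Convex programs admit Nesterov's acceleration [14], while general monotone problems do not. It is natural to ask how much acceleration a game inherits from the convex programs of its players. Write $z=(x,y)$, where $y$ is the strategy of one player and $x$ collects the others. Suppose that $F$ is $L$-Lipschitz and

$$\langle F(z)-F(z'),z-z'\rangle\ge\nu\|x-x'\|^2+\mu\|y-y'\|^2,\qquad0<\mu\le\nu.\tag{1.3}$$

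The extragradient method needs $O(L/\mu)$ evaluations of $F$ per digit of accuracy [16]. For two-person zero-sum games, Lin, Jin and Jordan [8] lowered this to $L/\sqrt{\mu\nu}$ up to logarithms. Kovalev and Gasnikov [6] removed the logarithms and met the lower bound of [20]. Finer dependence on the coupling is studied in [18, 22]. The accelerated methods in [6, 8, 18] use a convex value function, which a general-sum game does not have.

Luo, Stich and Chatterjee [10] drew attention to the gap between zero-sum and general-sum monotone games, and narrowed it for games that are close to zero-sum. Methods that decouple the players' subproblems are developed in [9]. A rough count shows that decoupling alone does not close the gap: after rescaling, it takes about $L/\sqrt{\mu\nu}$ outer steps, and each convex program costs about $(\nu/\mu)^{1/4}$ gradients.

In this paper, we show that the cost per digit for general-sum games is

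$$\kappa:=\frac{L}{\sqrt{\mu\nu}}\,\ln\frac{2\nu}{\mu}.\tag{1.4}$$

Theorem 3.1 gives the upper bound for any number of players, with constraints and nonsmooth terms, provided that the assumptions on $F$ hold on all of $H$. Theorem 3.2 gives a matching lower bound for deterministic methods on three-player games in infinite dimension, when $L\ge160\nu$. It also shows that the logarithm appears with two players when $L/\nu$ is a large constant.

The main new tool is Lemma 3.1, an inequality of type (1.2) in which the coefficient of $\|y-y'\|^2$ is exponentially small. It leads to a method that averages its momentum over all dyadic time scales. Several other ingredients are known. The correction step is Tseng's [17], and a slowly moving proximal centre is used in [21]. The frequency-domain analysis follows Zames and Falb [19] and Megretski and Rantzer [12], and was brought to optimization in [7]. The lower bound uses the chain and resisting-oracle technique of [13, 14].

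## 2. Preliminaries

Let $H=H_1\times H_2$ be a product of real Hilbert spaces. The components of a vector or mapping carry the subscripts $1,2$, and we also write $z=(x,y)$.

**Definition 2.1.** *A mapping $F=(F_1,F_2):H\to H$ is called*

(1) *$(\nu,\mu)$-monotone if the inequality in (1.3) holds for all $z,z'\in H$;*

(2) *a gradient in $y$ if, for each $x\in H_1$, there is a differentiable function $\varphi(x,\cdot)$ on $H_2$ with gradient $F_2(x,\cdot)$.*

We consider $EP(f,C)$ for the bifunction (1.1) under the following conditions:

(i) $F$ is $L$-Lipschitz on $H$;
(ii) $F$ is $(\nu,\mu)$-monotone, with $0<\mu\le\nu\le L$;
(iii) $F$ is a gradient in $y$;
(iv) $C=C_1\times C_2$ and $\psi(z)=\psi_1(x)+\psi_2(y)$, where $C_i\subseteq H_i$ is nonempty, closed and convex, and $\psi_i:C_i\to\mathbb R$ is convex and lower semicontinuous.

We put $\psi_i=+\infty$ outside $C_i$. The operator $F+\partial\psi$ is maximal monotone and strongly monotone. Its unique zero $z^*$ is the solution of $EP(f,C)$. No gradient structure is required of $F_1$, so $x$ may represent any number of players.

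The method involves an absolute constant $A\ge4$, which is fixed in Section 3.

**Algorithm 2.1.** Initialization. Let $J$ be the least positive integer with $2^J\ge A^2$ and $J2^J\ge\sqrt{\nu/\mu}$. For $1\le j\le J$, set

$$\begin{cases}\gamma_j=2^{-j},\quad\gamma=\gamma_J,\quad\beta=A^3J^2,\\ b_j=\dfrac{\gamma_j}{J(1+\gamma_j)},\quad b_0=\dfrac{A^2\gamma^2}{1+\gamma},\quad k=1+A\gamma+\sum_{j=0}^Jb_j,\\ \lambda_1=\dfrac{1+\gamma}{\beta L},\quad\lambda_2=\dfrac1{AkL}.\end{cases}$$

Choose $w^0\in H$. Put $\bar w^0=w^0$, $v^0=v_1^0=\dots=v_J^0=0\in H_2$ and $n=1$.

Step 1. Form the predictor $p^n$ and the centre $t^n$:

$$\begin{cases}p^n=(w_1^{n-1},\,w_2^{n-1}+v^{n-1}),\qquad t_1^n=\bar w_1^{n-1},\\ t_2^n=w_2^{n-1}+k^{-1}\Big(v^{n-1}+\sum_{j=1}^Jb_jv_j^{n-1}+b_0(\bar w_2^{n-1}-w_2^{n-1})\Big).\end{cases}$$

Step 2. For $i=1,2$, compute

$$\begin{cases}z_i^n=\operatorname{argmin}\{\frac12\|s-t_i^n\|^2+\lambda_i\langle F_i(p^n),s\rangle+\lambda_i\psi_i(s):\ s\in C_i\},\\ w_i^n=z_i^n-\lambda_i\big(F_i(z^n)-F_i(p^n)\big),\\ g_i^n=(t_i^n-w_i^n)/\lambda_i.\end{cases}$$

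Step 3. Update the averages

$$\bar w^n=\frac{\bar w^{n-1}+\gamma w^n}{1+\gamma},\qquad v^n=w_2^n-w_2^{n-1},\qquad v_j^n=\frac{v_j^{n-1}+\gamma_jv^n}{1+\gamma_j},$$

and return to Step 1 with $n+1$ in place of $n$.

Each iteration evaluates $F$ twice, and $J+O(1)$ vectors are stored. The optimality conditions in Step 2 give

$$g^n\in(F+\partial\psi)(z^n).\tag{2.1}$$

Write $m(a,b)=\langle F(a)-F(b),a-b\rangle\ge0$. We shall need a consequence of the transportation formula of [3].

**Lemma 2.1.** *Let $F$ be monotone and $1$-Lipschitz on $H$, let $s\in[0,1]$, and let $z_s=(1-s)a+sb$. Then*

$$\|F(z_s)-(1-s)F(a)-sF(b)\|\le2\sqrt{s(1-s)\,m(a,b)}.$$

*Proof.* Put $G=(1-s)F(a)+sF(b)$ and $R=F(z_s)-G$. For every $p\in H$,

$$0\le(1-s)m(p,a)+s\,m(p,b)=\langle F(p)-G,p-z_s\rangle+s(1-s)m(a,b).$$

For $p=z_s-R/2$, the inner product is at most $-\|R\|^2/4$. ∎

## 3. Main results

We first prove the convergence rate of Algorithm 2.1 and then the lower bound. Conditions (i)–(iv) are assumed in Lemmas 3.1–3.4. After scaling $f$ and translating, we may take $L=1$ and $z^*=0$ in these lemmas. The notation $P\lesssim Q$ means that $P\le cQ$ for an absolute constant $c$ that does not depend on $A$. Set

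$$\tau=\frac1{AJ},\qquad\delta=e^{-1/\tau},\qquad\sigma=A^{-4}\min\Big\{\frac{\gamma\nu}{J^2},\frac\mu\gamma\Big\}.$$

Then

$$\beta=\frac A{\tau^2},\quad A^2\gamma\le1,\quad\delta\le\min\{\tau,\gamma\},\quad\sigma\le\frac\gamma A,\quad\beta\sigma\le\frac{\gamma\nu}A,\quad A^3\gamma^2\sigma\le\frac{\gamma\mu}A.\tag{3.1}$$

For $a,b\in C$ and $z_s=(x_s,y_s)=(1-s)a+sb$, define

$$\begin{aligned}h(a,b)={}&\int_0^1\big(\langle F_2(z_s),b_2-a_2\rangle-\langle F_1(z_s),b_1-a_1\rangle\big)\,ds\\&+\psi_2(b_2)-\psi_2(a_2)-\psi_1(b_1)+\psi_1(a_1),\\D(a,b)={}&\tau\,m(a,b)+\tau^{-1}\|a_1-b_1\|^2+\delta^2\|a_2-b_2\|^2.\end{aligned}$$

In a zero-sum game, $h(a,b)$ is a difference of two payoffs, so $h(a,b)+h(b,c)=h(a,c)$. The next lemma shows how much of this identity survives in general.

**Lemma 3.1.** *Let $a,b,c\in C$.*

(a) $|h(a,b)+h(b,c)-h(a,c)|\le96\,\big(D(a,b)+D(b,c)+D(a,c)\big)$.

(b) *For $g\in(F+\partial\psi)(a)$ and $g'\in(F+\partial\psi)(b)$, put*

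$$\bar m=\langle g'-g,b-a\rangle,\qquad\bar h=\tfrac12\langle g_2+g_2',b_2-a_2\rangle-\tfrac12\langle g_1+g_1',b_1-a_1\rangle.$$

*Then $\bar m\ge m(a,b)$ and $|h(a,b)-\bar h|\le\frac12\bar m+D(a,b)$.*

*Proof.* Write $b-a=(p,q)$ and $m=m(a,b)$. The function $\chi(s)=\langle F(z_s),b-a\rangle$ is nondecreasing, and $\chi(1)-\chi(0)=m$. Put $B=F_1(b)-F_1(a)$. By Lemma 2.1,

$$F_1(z_s)=F_1(a)+sB+R_s,\qquad\|R_s\|\le2\sqrt{s(1-s)m}\le\sqrt m.\tag{3.2}$$

(a) The terms containing $\psi$ cancel, so we may omit them. Fix $\bar x\in H_1$ and $d\ge\max\{\|\bar x-a_1\|,\|\bar x-b_1\|\}$. Then $u_s=\bar x-x_s$ satisfies $\|u_s\|\le d$, and $\|p\|\le2d$. Define

$$\Psi(z)=\varphi(\bar x,y)+\langle F_1(z),\bar x-x\rangle,\qquad E(a,b)=\Psi(b)-\Psi(a)-h(a,b).$$

Integrating the derivatives of $\varphi(\bar x,y_s)$ and $\langle F_1(a)+sB,u_s\rangle$ gives

$$E(a,b)=\int_0^1\big(e(s)+\langle R_s,p\rangle\big)\,ds,\qquad e(s):=\langle F_2(\bar x,y_s)-F_2(z_s),q\rangle+\langle B,u_s\rangle.\tag{3.3}$$

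Let $s<s'\le1$. Note that

$$(\bar x,y_s)-z_{s'}=(u_{s'},-(s'-s)q)=(u_s,0)-(s'-s)(b-a).$$

Monotonicity between the points $(\bar x,y_s)$ and $z_{s'}$ therefore yields

$$\begin{aligned}0&\le\langle F(\bar x,y_s)-F(z_s),(u_{s'},-(s'-s)q)\rangle+\langle F(z_s)-F(z_{s'}),(u_s,0)-(s'-s)(b-a)\rangle\\&\le d^2-(s'-s)e(s)+\langle R_s-R_{s'},u_s\rangle+(s'-s)\big(\chi(s')-\chi(s)\big).\end{aligned}$$

Thus

$$e(s)\le\frac{d^2}{s'-s}+\big(\chi(s')-\chi(s)\big)+\frac{\langle R_s-R_{s'},u_s\rangle}{s'-s}.\tag{3.4}$$

Take $s'=\min\{s+\tau,1\}$ and integrate over $[0,1-\delta]$. The first term contributes at most $d^2(\tau^{-1}+\ln(\tau/\delta))\le2d^2/\tau$. The second is nonnegative, and its integral over $[0,1]$ is $\int_0^\tau(\chi(1)-\chi(s))\,ds\le\tau m$.

Since $u_s=u_{s+\tau}+\tau p$, the integral of the third term over $[0,1-\tau]$ equals

$$\frac1\tau\Big(\int_0^\tau-\int_{1-\tau}^1\Big)\langle R_s,u_s\rangle\,ds-\int_\tau^1\langle R_s,p\rangle\,ds\le4d\sqrt m.$$

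On $[1-\tau,1-\delta]$ we have $R_{s'}=0$. By (3.2), the third term is then at most $2d\sqrt{m/(1-s)}$, and its integral is at most $4d\sqrt m$.

On the remaining interval $[1-\delta,1]$ we use $e(s)\le2d\|b-a\|$. Since $\langle R_s,p\rangle\le2d\sqrt m$, formula (3.3) now gives

$$E(a,b)\le\tau m+\frac{2d^2}\tau+10d\sqrt m+2\delta d\|b-a\|\le2\tau m+\frac{32d^2}\tau+\delta^2\|q\|^2.$$

As $E(b,a)=-E(a,b)$, the same bound holds for $|E(a,b)|$. Apply it to the three sides of the triangle, with $\bar x=b_1$ and $d^2=\|a_1-b_1\|^2+\|b_1-c_1\|^2$. The values of $\Psi$ cancel, and (a) follows.

(b) The integral in $h$ equals $\int_0^1(\chi(s)-2\langle F_1(z_s),p\rangle)\,ds$. Hence the contribution of $F$ to $h-\bar h$ is

$$\int_0^1\chi(s)\,ds-\frac{\chi(0)+\chi(1)}2-2\int_0^1\langle R_s,p\rangle\,ds.$$

Its absolute value is at most $m/2+2\sqrt m\,\|p\|\le m/2+D(a,b)$.

Let $\pi=g-F(a)\in\partial\psi(a)$ and $\pi'=g'-F(b)\in\partial\psi(b)$. The four numbers

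$$\psi_i(b_i)-\psi_i(a_i)-\langle\pi_i,b_i-a_i\rangle,\qquad\psi_i(a_i)-\psi_i(b_i)-\langle\pi_i',a_i-b_i\rangle\qquad(i=1,2)$$

are nonnegative and have sum $\bar m-m$. The contribution of $\psi$ to $h-\bar h$ is half of a signed sum of these numbers. This proves (b). ∎

We next sum these inequalities along a sequence. For $v=(v^n)_{n\in\mathbb Z}$, put

$$\|v\|_{\sigma,N}^2=\sum_{n\le N}e^{2\sigma n}\|v^n\|^2,\qquad\|v\|_\sigma=\|v\|_{\sigma,\infty},\qquad\hat v(\omega)=\sum_ne^{(\sigma-\mathrm i\omega)n}v^n.$$

The transform takes values in the complexified space, whose inner product is linear in the first argument. An integral without limits denotes the mean over $\omega\in[-\pi,\pi]$, so that $\|v\|_\sigma^2=\int\|\hat v\|^2$. Define

$$\begin{gathered}u=1-e^{-\mathrm i\omega},\qquad r=|u|,\qquad\alpha_j=\frac{\sinh\sigma}{\sinh(2^j\sigma)},\\\ell_j=2\cosh(2^j\sigma)-2\cos(2^j\omega),\qquad\ell=200\sum_{j=0}^J\alpha_j\ell_j,\\\eta=\cosh\sigma-1+\tfrac12\alpha_J\ell_J+\tau\ell+4\gamma,\qquad\xi=\alpha_J\sin(2^J\omega),\qquad M=u+\eta-\mathrm i\xi.\end{gathered}$$

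We have $u=r^2/2+\mathrm i\sin\omega$. For $j\le J$ we also have $\alpha_j\le2^{-j}$ and $\ell_j\le\min\{4,4^jr^2\}+2\cdot4^j\sigma^2$. Summing geometric series, we obtain

$$\begin{gathered}\ell\lesssim\min\{r,r^2/\gamma\}+\sigma^2/\gamma,\qquad4\gamma+\tau\ell\le\eta\lesssim\tau r+\gamma,\\|\xi|\le\min\{\gamma,|\sin\omega|\},\qquad|M|\lesssim r+\gamma,\qquad(r+\gamma)^2\lesssim\operatorname{Re}M.\end{gathered}\tag{3.5}$$

**Lemma 3.2.** *Suppose that $g^n\in(F+\partial\psi)(z^n)$ for all $n\in\mathbb Z$, and that $\|z\|_\sigma$ and $\|g\|_\sigma$ are finite. Then*

$$\int\Big(\operatorname{Re}\langle\hat g_1,\overline M\hat z_1\rangle+\operatorname{Re}\langle\hat g_2,M\hat z_2\rangle+\frac\ell\tau\|\hat z_1\|^2+\delta^2\ell\|\hat z_2\|^2\Big)\ge4\gamma\big(\nu\|z_1\|_\sigma^2+\mu\|z_2\|_\sigma^2\big).\tag{3.6}$$

*Proof.* Both sides are continuous quadratic forms, and $0\in(F+\partial\psi)(0)$. We may therefore assume that $(z^n,g^n)=(0,0)$ for all but finitely many $n$.

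Let $P$ be one of $h,D,\bar h,\bar m$. Write $P(n',n)$ for its value at the terms with indices $n'$ and $n$, and put

$$[P]_j=\sum_ne^{\sigma(2n-2^j)}P(n-2^j,n).$$

Apply Lemma 3.1(a) to the points with indices $n-2^j$, $n$, $n+2^j$. Multiply by $\alpha_{j+1}e^{2\sigma n}$ and sum over $n$. Since $\alpha_j=2\cosh(2^j\sigma)\alpha_{j+1}$, this gives

$$\big|\alpha_j[h]_j-\alpha_{j+1}[h]_{j+1}\big|\le96\big(\alpha_j[D]_j+\alpha_{j+1}[D]_{j+1}\big).$$

Summing over $0\le j<J$ and using Lemma 3.1(b) at the scales $0$ and $J$, we get

$$[\bar h]_0-\alpha_J[\bar h]_J+\tfrac12[\bar m]_0+\tfrac12\alpha_J[\bar m]_J+200\sum_{j=0}^J\alpha_j[D]_j\ge0.\tag{3.7}$$

Put $s_j=\mathrm i\sin(2^j\omega)-\sinh(2^j\sigma)$. Parseval's identity and $m\le\bar m$ give

$$\begin{aligned}[\bar m]_j&=\int\ell_j\operatorname{Re}\langle\hat g,\hat z\rangle,\qquad[\bar h]_j=\int\operatorname{Re}\big(\langle\hat g_2,s_j\hat z_2\rangle-\langle\hat g_1,s_j\hat z_1\rangle\big),\\ [D]_j&\le\int\ell_j\big(\tau\operatorname{Re}\langle\hat g,\hat z\rangle+\tau^{-1}\|\hat z_1\|^2+\delta^2\|\hat z_2\|^2\big).\end{aligned}$$

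Moreover, $s_0-\alpha_Js_J=\mathrm i(\sin\omega-\xi)$. Finally, (ii) and $0\in(F+\partial\psi)(0)$ imply

$$\int\operatorname{Re}\langle\hat g,\hat z\rangle\ge\nu\|z_1\|_\sigma^2+\mu\|z_2\|_\sigma^2.$$

Adding $4\gamma$ times this inequality to (3.7) gives (3.6). ∎

We now describe the linear part of the algorithm. The difference operator $(\Delta v)^n=v^n-v^{n-1}$ multiplies $\hat v$ by $u_\sigma=1-e^{\sigma-\mathrm i\omega}$. The averages in Step 3 are given by the operators

$$\big(\gamma_j(\Delta+\gamma_j)^{-1}v\big)^n=\gamma_j\sum_{l\ge0}(1+\gamma_j)^{-l-1}v^{n-l}.$$

They are bounded for $\|\cdot\|_\sigma$ because $e^\sigma<1+\gamma$. They are also causal, that is, their value at time $n$ uses only terms of index at most $n$. Put

$$k_1(s)=\frac s{s+\gamma},\qquad k_2(s)=sB(s),\qquad B(s)=s+\frac1J\sum_{j=1}^J\frac{\gamma_js}{s+\gamma_j}+A\gamma+\frac{A^2\gamma^2}{s+\gamma},$$

$$K=\operatorname{diag}\big(\beta k_1(\Delta),Ak_2(\Delta)\big),\qquad\Gamma=\operatorname{diag}\big(\beta k_1(1),Ak_2(1)\big)=\operatorname{diag}(\lambda_1^{-1},\lambda_2^{-1}).$$

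Both $k_i(1)$ lie in $[\frac12,4]$. The vector $((K-\Gamma)w)^n$ depends only on the terms of $w$ with index less than $n$.

**Lemma 3.3.** *There are absolute constants $c,c'>0$ with the following property. If $A$ is large enough, $\theta\in[0,1]$ and $k_i^\theta=(1-\theta)k_i(u_\sigma)+\theta k_i(1)$, then for every $\omega$,*

$$\begin{aligned}\operatorname{Re}(k_1^\theta M)&\ge c\big(|k_1^\theta M|^2+|u_\sigma|^2+\tau\ell\big)-c'\sigma,\\\operatorname{Re}(k_2^\theta\overline M)&\ge c\big(|k_2^\theta M|^2+|u_\sigma|^4+\delta^2\ell\big)-c'A^2\gamma^2\sigma.\end{aligned}$$

*Proof.* The left sides are affine in $\theta$ and the right sides are convex, so it suffices to consider the endpoints. For $\theta=1$, both inequalities follow from (3.5), $|u_\sigma|\le r+2\sigma$ and $\delta^2\le\tau$.

Let $\theta=0$. We first estimate $k_i(u)$ and then pass to $k_i(u_\sigma)$.

Since $|\operatorname{Im}M|\le2|\sin\omega|$ and $\operatorname{Re}M\ge4\gamma$,

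$$\operatorname{Re}(k_1(u)M)=\frac{\operatorname{Re}((r^2+\gamma u)M)}{|u+\gamma|^2}\ge\frac{r^2(\operatorname{Re}M-2\gamma)}{|u+\gamma|^2}\ge\frac Q2,\qquad Q:=|k_1(u)|^2\operatorname{Re}M.$$

By (3.5), $|k_1(u)M|^2+r^2\lesssim Q$. If $r\ge\gamma$, then $|k_1(u)|\ge\frac12$, and so $\tau\ell\le4Q$. If $r\le\gamma$, then $Q\ge r^2/\gamma$, and so $\tau\ell\lesssim Q+\sigma$. Therefore

$$|k_1(u)M|^2+r^2+\tau\ell\lesssim\operatorname{Re}(k_1(u)M)+\sigma.\tag{3.8}$$

Next, write $B=B(u)$. By (3.1) and (3.5),

$$|B|\le2r+A\gamma+\frac{2A^2\gamma^2}{r+\gamma}\lesssim1,\qquad|k_2(u)M|\lesssim r(r+\gamma).\tag{3.9}$$

Every summand of $B$ has nonnegative real part. Also $\operatorname{Im}B=b\sin\omega$, where

$$b=1+\frac1J\sum_{j=1}^J\frac{\gamma_j^2}{|u+\gamma_j|^2}-\frac{A^2\gamma^2}{|u+\gamma|^2}\le2.$$

Multiplying out gives

$$\operatorname{Re}(k_2(u)\overline M)=\big(r^2+\tfrac12r^2\eta-\xi\sin\omega\big)\operatorname{Re}B-b\eta\sin^2\omega-\tfrac12r^2\xi\operatorname{Im}B.\tag{3.10}$$

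The bracket is nonnegative, and the last term is $O(\gamma r^2)$. We distinguish two cases.

Suppose that $r\ge2\gamma$. The bracket is then at least $r^2/2$. Choosing $j$ with $\gamma_j\le r\le4\gamma_j$, we find

$$\operatorname{Re}B\ge\frac{r^2}2+\frac r{16J}+A\gamma=\frac{r^2}2+A\Big(\frac{\tau r}{16}+\gamma\Big).$$

The second term of (3.10) is at least $-2\eta r^2$, and $\eta\lesssim\tau r+\gamma$.

Suppose that $r\le2\gamma$. Then $b\le2-A^2/9$ and $\sin^2\omega\ge r^2/2$. For large $A$, the second term of (3.10) is therefore at least $2(A^2/9-2)\gamma r^2$.

In both cases, for large $A$,

$$\operatorname{Re}(k_2(u)\overline M)\ge\tfrac14r^4+\gamma r^2.\tag{3.11}$$

Finally, $|u_\sigma-u|\le2\sigma\le\gamma/2$. On the segment from $u$ to $u_\sigma$ we thus have $|s|\le r+\gamma$ and $|s+\gamma_j|\ge(r+\gamma_j)/4$. Consequently

$$|k_1'(s)|\lesssim\frac\gamma{(r+\gamma)^2},\qquad|k_2'(s)|\lesssim r+A\gamma+\frac{A^2\gamma^3}{(r+\gamma)^2},$$

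and hence

$$|k_1(u_\sigma)-k_1(u)|\,|M|\lesssim\sigma,\qquad|k_2(u_\sigma)-k_2(u)|\,|M|\lesssim\sigma(r^2+A^2\gamma^2).\tag{3.12}$$

The first assertion follows from (3.8) and (3.12). For the second, (3.5), (3.9), (3.12) and $\delta\le\gamma$ give

$$|k_2(u_\sigma)M|^2+|u_\sigma|^4+\delta^2\ell\lesssim r^4+\gamma r^2+A^2\gamma^2\sigma.$$

Combine this with (3.11) and (3.12). For large $A$, the error $O(\sigma r^2)$ is absorbed by $\gamma r^2$, because $\sigma\le\gamma/A$. ∎

Call a triple of sequences $(z,g,w)$ *admissible* if $g^n\in(F+\partial\psi)(z^n)$ for all $n\in\mathbb Z$ and all three sequences have finite norms $\|\cdot\|_{\sigma,N}$ for every $N\in\mathbb Z$. Put

$$K^\theta=(1-\theta)K+\theta\Gamma,\qquad d=\Gamma(z-w),\qquad Vw=(\Delta w_1,\Delta^2w_2).$$

The *defect* of the triple is the sequence

$$\rho_\theta^n=\|g^n+(K^\theta w)^n\|+\max\{0,\ \|d^n\|-2\|(Vw)^n\|\}.$$

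**Lemma 3.4.** *If $A$ is large enough, there is a number $G\lesssim1/(\gamma\mu)$ such that*

$$\|w\|_{\sigma,N}\le G\|\rho_\theta\|_{\sigma,N}\tag{3.13}$$

*for every admissible triple, every $N\in\mathbb Z$ and every $\theta\in[0,1]$.*

*Proof.* We first prove the estimate with $N=\infty$ for triples whose full norms $\|\cdot\|_\sigma$ are finite. Put

$$\begin{gathered}R=\|\rho_\theta\|_\sigma,\qquad P=\gamma\big(\nu\|w_1\|_\sigma^2+\mu\|w_2\|_\sigma^2\big),\\S=\int\Big(\tau^{-2}\big(|k_1^\theta M|^2+|u_\sigma|^2+\tau\ell\big)\|\hat w_1\|^2+\big(|k_2^\theta M|^2+|u_\sigma|^4+\delta^2\ell\big)\|\hat w_2\|^2\Big).\end{gathered}$$

Since $\|Vw\|_\sigma^2\le S$, we have $\|d\|_\sigma\le2\sqrt S+R$. Substitute $z=w+\Gamma^{-1}d$ and $g=-K^\theta w+e$ into (3.6), where $\|e\|_\sigma\le R$. The resulting terms are estimated as follows.

- By Lemma 3.3 and (3.1), the pairing of $-K^\theta w$ with $w$ is at most $-cAS+c'P/A$.
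- The pairing of $-K^\theta w$ with $\Gamma^{-1}d$ is $O(\sqrt S\,\|d\|_\sigma)$, because the factors $\beta$ and $A$ cancel.
- The pairing of $e$ with $z$ is $O\big(R(\|w\|_\sigma+\|d\|_\sigma)\big)$.
- The last two terms on the left of (3.6) are $O(S+\|d\|_\sigma^2)$, because $\ell\lesssim1$ and $\tau\beta^2\ge1$.
- The right side of (3.6) is at least $2P-O(\|d\|_\sigma^2)$.

Hence

$$cAS+(2-c'/A)P\lesssim S+R\|w\|_\sigma+R^2.$$

For large $A$, this gives $\gamma\mu\|w\|_\sigma^2\le P\lesssim R\|w\|_\sigma+R^2$. Thus

$$\|w\|_\sigma\le G\|\rho_\theta\|_\sigma,\qquad G\lesssim1/(\gamma\mu).\tag{3.14}$$

We remove the finiteness assumption by the continuation argument of [12]. For $\theta=1$, replace the triple by zero for $n>N$. The new triple is admissible and its defect vanishes for $n>N$. So (3.14) gives (3.13).

Suppose that (3.13) holds at $\theta_0$ for all triples and all $N$. Let $\theta\in[0,1]$ satisfy $|\theta-\theta_0|\,G\,\|K-\Gamma\|\le\frac12$, where the operator norm is taken for $\|\cdot\|_\sigma$. By causality,

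$$\|\rho_{\theta_0}\|_{\sigma,N}\le\|\rho_\theta\|_{\sigma,N}+\frac1{2G}\|w\|_{\sigma,N}.$$

Thus (3.13) holds at $\theta$ with $2G$ in place of $G$.

Now fix a triple and $N$. Redefine the triple successively for $n>N$ by requiring

$$z^n=w^n,\qquad g^n=-(K^\theta w)^n\in(F+\partial\psi)(z^n).$$

This is possible because $F+\partial\psi+\Gamma$ is surjective and $((K^\theta-\Gamma)w)^n$ depends only on earlier terms. The new defect vanishes for $n>N$. The estimate with $2G$ then shows that $\|w\|_\sigma$ is finite, and so are $\|z\|_\sigma$ and $\|g\|_\sigma$. Therefore (3.14) applies and gives (3.13) at $\theta$ with the original constant $G$. Finitely many such steps cover $[0,1]$. ∎

From now on, $A$ is an absolute constant for which Lemmas 3.3 and 3.4 hold.

**Theorem 3.1.** *Suppose that conditions (i)–(iv) hold, and let $\kappa$ be given by (1.4). There are absolute constants $c_1,c_2>0$ such that the sequences of Algorithm 2.1 satisfy*

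$$\|z^n-z^*\|+\frac{\|g^n\|}L\le c_1\Big(\frac L\mu\Big)^4e^{-c_2n/\kappa}\,\|w^0-z^*\|\qquad\forall n\ge1.$$

*In particular, for $\varepsilon\in(0,1)$, we have $\|z^n-z^*\|\le\varepsilon\|w^0-z^*\|$ after $O\big(\kappa\ln\frac{2L}{\mu\varepsilon}\big)$ evaluations of $F$.*

*Proof.* Take $L=1$ and $z^*=0$. For $n\le0$, put $w^n=w^0$ and $z^n=g^n=0$. By (2.1), the triple $(z,g,w)$ is admissible. For $n\ge1$, Steps 1 and 3 give

$$\begin{aligned}(k_1(\Delta)w_1)^n&=w_1^n-\bar w_1^n=\frac{w_1^n-t_1^n}{1+\gamma},\\(k_2(\Delta)w_2)^n&=(\Delta v)^n+\frac1J\sum_{j=1}^J(\Delta v_j)^n+A\gamma v^n+A^2\gamma^2(w_2^n-\bar w_2^n)=k(w_2^n-t_2^n).\end{aligned}$$

Hence $g^n+(Kw)^n=0$ for $n\ge1$. The same identity holds for $n\le0$, because $K$ annihilates constant sequences.

For $n\ge1$, we have $d^n=F(z^n)-F(p^n)$ and $w^n-p^n=(Vw)^n$. Since $\lambda_i\le\frac12$,

$$\|d^n\|\le\|z^n-p^n\|\le\tfrac12\|d^n\|+\|(Vw)^n\|.$$

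Thus $\rho_0^n=0$ for $n\ge1$. For $n\le0$ we have $\rho_0^n\lesssim\beta\|w^0\|$, so $\|\rho_0\|_\sigma\lesssim\beta\sigma^{-1/2}\|w^0\|$. Lemma 3.4 and the bound $\|K\|\lesssim\beta$ now yield

$$e^{\sigma n}(\|z^n\|+\|g^n\|)\le\|z\|_\sigma+\|g\|_\sigma\lesssim\frac{\beta^2}{\gamma\mu\sqrt\sigma}\,\|w^0\|.\tag{3.15}$$

Since $A$ is now fixed, the choice of $J$ gives

$$\sqrt{\nu/\mu}\le J2^J=O\big(\sqrt{\nu/\mu}\big),\qquad J=O\big(\ln(2\nu/\mu)\big).$$

Both numbers in the definition of $\sigma$ are therefore of order $\sqrt{\mu\nu}/J$, and $\sigma\ge c_2/\kappa$. Also $\beta=O(\mu^{-1/2})$, $\gamma^{-1}=O(\mu^{-1/2})$ and $\sigma^{-1}=O(\mu^{-2})$. So the factor in (3.15) is $O(\mu^{-4})$. ∎

We turn to the lower bound. A *deterministic method with $N$ evaluations* chooses points $z^0,\dots,z^{N-1}$, receives the values of $F$ at them, and outputs $z^N$. Each point may be an arbitrary function of the earlier answers. We measure the initial distance from the origin.

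**Theorem 3.2.** *Let $0<\mu\le\nu\le L/160$, and let the strategy space of each player be an infinite-dimensional real Hilbert space. There is an absolute constant $c_3$ such that the following holds for every $N$ and every deterministic method with $N$ evaluations.*

(a) *There is a three-player game with quadratic costs, $C=H$ and $\psi=0$, satisfying (i)–(iv), for which $z^*\ne0$ and*

$$\|z^N-z^*\|\ge e^{-c_3N/\kappa}\|z^*\|.$$

(b) *The same holds with two players if $\kappa$ is replaced by $\sqrt{L/\mu}\,\ln(L/\mu)$.*

*Proof.* By scaling, take $L=10$, so that $\nu\le1/16$.

(a) We first construct a game on $\ell^2$, with basis $e_0,e_1,\dots$. Let $S$ be the backward shift, $(Sv)_l=v_{l+1}$, and let $T=I-S$. Put

$$\epsilon_0=\tfrac14\sqrt{\mu/\nu},\qquad a=1-\epsilon_0,\qquad\phi(\zeta)=-\frac1\pi\ln(1-a\zeta),\qquad\chi(\zeta)=\frac{1-\zeta}{1-a\zeta}.$$

Let $\Phi=\phi(S)$ and $W=\chi(S)$. For $x=(x',x'')$ and a number $b$ to be chosen, define

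$$F^0(x',x'',y)=\begin{pmatrix}\nu x'+x'-x''+Wx''-T\Phi y\\\nu x''+x''-x'+Wx'-T\Phi y\\\mu y+T^*Ty+T^*\Phi(x'+x'')-be_0\end{pmatrix}.$$

The three diagonal blocks are self-adjoint and positive. Hence $F^0$ is the pseudogradient of a quadratic game, and (iii) holds.

We check (i). On the unit circle, $|\chi|\le2/(1+a)\le8/7$. With $\varrho=|1-a\zeta|\le2$, this gives

$$|(1-\zeta)\phi(\zeta)|\le\frac8{7\pi}\,\varrho\Big(|\ln\varrho|+\frac\pi2\Big)\le2.$$

Thus $\|W\|\le2$ and $\|T\Phi\|\le2$. Next, $T^*=-S^*T+(I-S^*S)$, where $I-S^*S$ is the projection onto $\mathbb Re_0$. Since $\|\Phi^*e_0\|^2\le\sum_{l\ge1}(\pi l)^{-2}=1/6$, we get $\|T^*\Phi\|\le3$. The squared norms of the nine blocks sum to at most $77$, which proves (i).

We check (ii). For $\zeta=e^{\mathrm i\omega}$,

$$2|\operatorname{Im}\phi|=\frac2\pi|\arg(1-a\zeta)|\le\frac{a|\sin\omega|}{|1-a\zeta|},\qquad\operatorname{Re}\chi=\frac{(1+a)(1-\cos\omega)}{|1-a\zeta|^2}\ge\frac{a^2\sin^2\omega}{|1-a\zeta|^2}.$$

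The operators $\Phi$ and $W$ are compressions of convolution operators on $\ell^2(\mathbb Z)$ with symbols $\phi$ and $\chi$. By Parseval's identity,

$$\|(\Phi-\Phi^*)p\|^2\le\langle Wp,p\rangle\qquad\forall p\in\ell^2.\tag{3.16}$$

Put $p=x'+x''$ and $p'=x'-x''$. After $\nu\|x\|^2+\mu\|y\|^2$ is subtracted, the quadratic form of the linear part of $F^0$ equals

$$\|p'\|^2-\tfrac12\langle Wp',p'\rangle+\tfrac12\langle Wp,p\rangle+\|Ty\|^2+\langle(\Phi-\Phi^*)p,Ty\rangle.$$

This is nonnegative by $\|W\|\le2$ and (3.16), which proves (ii).

We next find the equilibrium. By the intermediate value theorem, there is $q\in(0,1)$ such that $s=1-q$ satisfies

$$\mu q=s^2\Big(1+\frac{2\phi(q)^2}{\nu+\chi(q)}\Big).\tag{3.17}$$

The vector $\mathbf q=(q^l)_{l\ge0}$ satisfies $S\mathbf q=q\mathbf q$ and $T^*\mathbf q=(e_0-s\mathbf q)/q$. Put

$$X=\frac{s\phi(q)}{\nu+\chi(q)},\qquad b=\frac{s+2\phi(q)X}q.$$

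Substitution shows that $F^0(X\mathbf q,X\mathbf q,\mathbf q)=0$.

By (3.17), $s\le\sqrt\mu\le\epsilon_0$. Hence $\epsilon_0\le1-aq\le2\epsilon_0$, and so

$$\chi(q)\le\frac s{\epsilon_0},\qquad\phi(q)\ge\frac1{2\pi}\ln\frac{4\nu}\mu>\frac4{19}.$$

Using (3.17) again gives $2s^2\phi(q)^2\le\mu\nu+4s\sqrt{\mu\nu}$. The number $t=s\phi(q)/\sqrt{\mu\nu}$ thus satisfies $2t^2\le1+19t$, so $t\le10$. It follows that $s=O(1/\kappa)$. Since $s\le1/4$, we have $q\ge e^{-2s}\ge e^{-c_3/\kappa}$.

It remains to hide the coordinates. Let $U$ consist of three linear isometries from $\ell^2$ into the three strategy spaces, and let $\Lambda=\operatorname{diag}(\nu,\nu,\mu)$. The mapping

$$F(z)=UF^0(U^*z)+\Lambda(z-UU^*z)$$

is again the pseudogradient of a quadratic game satisfying (i)–(iv). Its equilibrium is $z^*=U(X\mathbf q,X\mathbf q,\mathbf q)$.

We choose $U$ while the method runs. When $z^l$ is produced, $0\le l\le N$, choose the image of $e_l$ in each strategy space to be a unit vector orthogonal to the earlier images and to the corresponding components of $z^0,\dots,z^l$. Choose the images with $l>N$ in the same way, orthogonal to the components of all $N+1$ points.

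Each component of $U^*z^l$ then lies in the span of $e_0,\dots,e_{l-1}$. The operators $S$, $\Phi$ and $W$ preserve this span, and $T^*$ adds at most one coordinate. Hence $F(z^l)$ depends only on images that have already been chosen, and the construction is consistent. All coordinates of $U^*z^N$ with index at least $N$ vanish, so $\|z^N-z^*\|\ge q^N\|z^*\|$.

(b) Take $\epsilon_0=\sqrt\mu\le1/4$ in the definition of $\Phi$, and put

$$F^0(x,y)=\big((1+\nu)x-T\Phi y,\ \ \mu y+T^*Ty+T^*\Phi x-be_0\big).$$

Conditions (i) and (iii) follow as before, and (ii) follows from $\|\Phi-\Phi^*\|\le1$. Choose $q\in(0,1)$ so that $s=1-q$ satisfies

$$\mu q=s^2\Big(1+\frac{\phi(q)^2}{1+\nu}\Big).$$

With $X=s\phi(q)/(1+\nu)$ and $b=(s+\phi(q)X)/q$, the equilibrium is $(X\mathbf q,\mathbf q)$. Again $s\le\epsilon_0$, so $\phi(q)\ge(4\pi)^{-1}\ln(1/\mu)$. Therefore $s\le8\pi\sqrt\mu/\ln(1/\mu)$. The coordinates are hidden as in (a). ∎

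## 4. Applications

We apply Theorem 3.1 to games with arbitrary moduli and to problems in which one modulus vanishes. In the first case, the bound depends only on the two smallest moduli.

**Theorem 4.1.** *Consider a game with $P\ge2$ players. Player $i$ minimizes $\varphi_i(z)+\psi_i(z_i)$ over a nonempty closed convex subset $C_i$ of a real Hilbert space. Let $\psi_i:C_i\to\mathbb R$ be convex and lower semicontinuous, and let $\varphi_i$ be differentiable in $z_i$. Suppose that, on the whole product space, the pseudogradient $F$ is $L$-Lipschitz and*

$$\langle F(z)-F(z'),z-z'\rangle\ge\sum_{i=1}^P\mu_i\|z_i-z_i'\|^2,\qquad0<\mu_1\le\mu_2\le\dots\le\mu_P\le L.$$

*For $0<\varepsilon\le\mu_1/(2L)$, Algorithm 2.1 reduces the distance to the Nash equilibrium by the factor $\varepsilon$ with*

$$O\Big(\frac L{\sqrt{\mu_1\mu_2}}\,\ln\frac{2\mu_2}{\mu_1}\,\ln\frac1\varepsilon\Big)$$

*evaluations of $F$. For infinite-dimensional strategy spaces and $L\ge160\mu_2$, this order is optimal among deterministic methods in each of two cases: $P\ge3$ and $\mu_3=\mu_2$; or $L/\mu_2$ is bounded by a fixed constant.*

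*Proof.* Monotonicity makes each $\varphi_i$ convex in $z_i$, so the Nash problem is $EP(f,C)$ with $f$ as in (1.1). Apply Theorem 3.1 with $y$ the strategy of the first player, $\mu=\mu_1$ and $\nu=\mu_2$. The two lower bounds are Theorem 3.2(a) and (b), after each additional player is given the cost $\mu_i\|z_i\|^2/2$. ∎

When $L/\mu_2\ge160$ is fixed, two-person zero-sum games cost $O(\sqrt{L/\mu_1})$ evaluations per digit [6]. By Theorem 4.1, two-person general-sum games cost $\Theta(\sqrt{L/\mu_1}\,\ln(L/\mu_1))$. For two players and unbounded $L/\mu_2$, our upper bound is within the factor $O(\ln(2\mu_2/\mu_1))$ of the lower bound in [20], and we do not determine the exact order there.

For a general monotone Lipschitz problem with a solution at distance at most $R$, finding a point with residual $\varepsilon$ costs about $LR/\varepsilon$ evaluations [4]. Accuracy dependence of order $\varepsilon^{-1/2}$, up to logarithms, is known for the duality gap of strongly convex–concave zero-sum games [8, 15]. The next result obtains this dependence for the residual without the zero-sum assumption.

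**Theorem 4.2.** *Suppose that (i), (iii) and (iv) hold and that $F$ is $(\nu,0)$-monotone, with $0<\nu\le L$. Assume that $EP(f,C)$ has a solution $z^*$ with $\|z^*-w^0\|\le R$. For $0<\varepsilon\le\nu R$, one can find $z\in C$ and $g\in(F+\partial\psi)(z)$ with $\|g\|\le\varepsilon$ using*

$$O\Big(L\sqrt{\frac R{\nu\varepsilon}}\ \ln\frac{2\nu R}\varepsilon\ \ln\frac{2LR}\varepsilon\Big)$$

*evaluations of $F$. In particular, $f(z,z')\ge-\varepsilon\|z'-z\|$ for all $z'\in C$.*

*Proof.* Put $\mu=\varepsilon/(2R)$ and $F^\mu(z)=F(z)+(0,\mu(y-w_2^0))$. This mapping satisfies (i)–(iii) with Lipschitz constant $2L$. Let $z_\mu=(x_\mu,y_\mu)$ be the zero of $F^\mu+\partial\psi$, and put $t=\|y_\mu-w_2^0\|$. By monotonicity,

$$\nu\|x_\mu-x^*\|^2\le\mu\langle y_\mu-w_2^0,\,y^*-y_\mu\rangle\le\mu t(R-t).$$

Hence $t\le R$ and $\|z_\mu-w^0\|\le3R$.

Apply Algorithm 2.1 to $F^\mu$. The vector $g=g^n-(0,\mu(z_2^n-w_2^0))$ belongs to $(F+\partial\psi)(z^n)$, and

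$$\|g\|\le\|g^n\|+\mu\|z^n-z_\mu\|+\frac\varepsilon2.$$

By Theorem 3.1, the right side is at most $\varepsilon$ after the stated number of evaluations. The last assertion follows from $f(z,z')\ge\langle g,z'-z\rangle$. ∎
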